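# An Interior Path-following Algorithm Which Solves IQC Optimization Problems with Õ(√n) Riccati Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider IQC optimization problems with $n$ decision variables, $m$ states and $r$ inputs, and put $N=m+r$. Cutting plane methods solve them with about $n$ dense matrix computations of order $N$. We propose a randomized interior path-following algorithm which needs about $\sqrt n$. We assume that the feasible set is bounded and that a strictly feasible point is known. Let $L$ bound the logarithms of the dimensions, the conditioning and the inverse accuracy. In exact arithmetic, the algorithm succeeds with probability at least $0.9$ using $O(\sqrt n\,L^2)$ Riccati equations, $\sqrt n\,L^{O(1)}$ dense matrix operations in all, and $(nL)^{O(1)}N^2$ further arithmetic operations. Up to powers of $L$, this improves the cutting plane bound by the factor $\sqrt n$ when $N$ is at least a fixed power of $n$. The algorithm follows the central path of a nonsmooth barrier, perturbed at random so that on average only $O(n^2)$ frequencies are nearly active.

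**Keywords:** interior point method, barrier function, integral quadratic constraint, constraint generation, randomized algorithm.

**AMS classification:** 93D09, 90C22, 90C51

## 1 Introduction

Robustness analysis by Integral Quadratic Constraints (IQC) [14] leads to the minimization of a linear function of $n$ decision variables, subject to a linear matrix inequality (LMI) at every frequency. The Kalman–Yakubovich–Popov (KYP) lemma converts this problem into a semidefinite program with an additional $m\times m$ matrix variable. Specialized solvers exploit the structure of that program [22], but they remain expensive when the number $m$ of states is large.

Cutting plane methods work with the original variables only [8, 18]. Each iteration tests one point by a Hamiltonian eigenvalue problem, which is a dense computation of cubic cost. The best of these methods [6] need about $n\log(1/\epsilon)$ tests for accuracy $\epsilon$. On general convex sets, no method which learns only a separating hyperplane from each test can do with fewer [16].

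Kao [7] proposed to combine the absence of auxiliary variables with the small iteration counts of interior point methods. His barriers are integrals over frequency. A Newton step costs one Riccati equation and $O(n^2)$ Lyapunov equations, and a bound on the number of steps was left open. Gramlich et al. [5] later used a barrier built from the extremal solutions of the Riccati equation.

These works raise the question whether an interior method can provably do less dense linear algebra than a cutting plane method. Two things are needed at once. The number of iterations must be well below $n$, however many states there are. Moreover, an iteration cannot afford one Lyapunov equation per decision variable.

In this paper we obtain both. Under the boundedness and strict feasibility assumptions of Section 2, and in exact arithmetic, our randomized algorithm performs $\tilde O(\sqrt n)$ dense operations in total (Theorem 3). The remaining work is quadratic in the size of the system and polynomial in $n$. To our knowledge, all earlier complexity bounds for general data involve at least the equivalent of about $n$ dense operations.

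The algorithm has three ingredients.

- The first is a barrier defined by inscribed ellipsoids. When the path parameter doubles, its center crosses only $O(\sqrt n)$ of these ellipsoids, regardless of the number and the sizes of the constraints.
- The second is a random margin at each frequency. It leaves only $O(n^2)$ frequencies nearly active on average, so that centering can ignore all others.
- The third is a procedure which finds the nearly active frequencies from one Riccati equation and a few random directions.

The first two ingredients apply to any finite family of LMIs (Theorem 2).

The $\sqrt n$ rate for linear programs is due to Lee and Sidford [11], whose barrier can be viewed as a smoothing of the inscribed ellipsoid problem [9]. A streaming implementation is given in [12]. Song and Zhang [20] recently constructed a matrix version of that barrier. It applies to a finite LMI, whereas the KYP form of our problem has $n+m(m+1)/2$ variables, and a sufficiently fine uniform frequency grid has exponentially many points. We do not use their results. Our LMI for an inscribed ellipsoid comes from robust optimization [1], and the convexity argument is akin to [19]. The count of nearly active constraints combines the leave-one-out reasoning of [3, 4] with exponential shifts, as used in [15].

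Section 2 states the problem. Sections 3 and 4 introduce the barrier and the random margins. Section 5 presents the algorithm and the main theorem, and Section 6 compares it with other methods. The proofs concerning implementation are collected in the Appendix.

## 2 Notations and Problems Under Consideration

We write $G'$ and $G^*$ for the transpose and the conjugate transpose, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the spectral norm. The notation $\mathrm{col}(G_1,\dots,G_d)$ stacks matrices vertically, and $e_a$ is the $a$th unit vector. Constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ also hides powers of the number $L$ defined below.

### IQC Optimization Problems

As in [7], we consider

$$\inf_\lambda\ c'\lambda,\qquad \mathbf H(\omega,\lambda):=\mathbf H_0(\omega)+\sum_{i=1}^n\lambda_i\mathbf H_i(\omega)>0\quad\forall\,\omega\in\mathbf R\cup\{\infty\},\tag{1}$$

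where

$$\mathbf H_i(\omega)=V(\omega)^*\Sigma_iV(\omega),\qquad V(\omega)=\begin{bmatrix}(j\omega I-A)^{-1}B\\ I_r\end{bmatrix}.$$

The data are real, $A$ is an $m\times m$ Hurwitz matrix, and the $\Sigma_i$ are symmetric of order $N=m+r$. No sparsity or low rank is assumed. The feasible set is denoted by $\Omega$. We place a known strictly feasible point at the origin, and assume that an integer $L\ge1$ with the following properties is given.

- **(A1)** $\mathbf H_0(\omega)\ge 2^{-L}I$ for all $\omega$.
- **(A2)** $\Omega\subset[-2^L,2^L]^n$, and $|c|,n,N\le 2^L$.
- **(A3)** Every $\mathbf H_i$, $i\ge0$, has norm at most $2^L$ and is $2^L$-Lipschitz as a function of $\arctan\omega$.

The required accuracy is $2^{-L}$. Condition (A3) holds with $L$ of the order of the logarithms of the norms of the data and of $\sup_\omega\|(j\omega I-A)^{-1}\|$.

We use exact real arithmetic, with elementary functions and random sampling at unit cost. A *dense operation* is a matrix product, a Cholesky or Schur decomposition, or the solution of a Sylvester or Riccati equation, of order at most $N$. As in [7], it is counted as $O(N^3)$ arithmetic operations. Likewise, diagonalizing a symmetric $d\times d$ matrix is counted as $O(d^3)$.

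## 3 The New Barrier Function

We first note why the theory of [17] does not apply to the barrier $\mathcal B(\lambda)=\log\int\operatorname{tr}\mathbf H(\omega,\lambda)^{-1}\frac{d\omega}{\pi(1+\omega^2)}$ of [7].

**Example 1.** Let $\mathbf H=\mathrm{diag}(\lambda_1,1-\lambda_1,\lambda_2,1-\lambda_2)$. Then $\mathcal B=\log(g(\lambda_1)+g(\lambda_2))$ with $g(s)=1/(s(1-s))$. Fix $\lambda_2=1/4$ and let $\lambda_1\to0$. The second and third derivatives in $\lambda_2$ are both of exact order $1/g(\lambda_1)$. Hence the self-concordance inequality asserted in [7, Theorem 2] holds with no uniform constant.

### 3.1 Definition

Let $S_0,\dots,S_M$ be affine maps from $\mathbf R^d$ to Hermitian matrices of arbitrary sizes. We call them *blocks*, and write $S_k[h]$ for the linear part of $S_k$. We assume that $X=\{x:S_k(x)>0\ \forall k\}$ is nonempty and that $X_0=\{x:S_0(x)>0\}$ is bounded.

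A *pair* $z=(x,T)$ consists of a point and an invertible $d\times d$ matrix. It represents the ellipsoid $\{x+Th:|h|<1\}$, and we identify $T$ with $TO$ for orthogonal $O$. If $S_k(x)>0$, choose a square matrix $\Psi_k$ with $\Psi_k^*S_k(x)\Psi_k=I$ and define

$$f_{ka}=\Psi_k^*S_k[Te_a]\Psi_k,\qquad \mathbf A_k=\mathrm{col}(f_{k1},\dots,f_{kd}),\qquad \gamma_k(z)=\|\mathbf A_k\|.$$

Otherwise put $\gamma_k(z)=\infty$. The value $\gamma_k(z)$ depends neither on $\Psi_k$ nor on $O$.

Every other pair can be written as $z(h,Y)=(x+Th,TY)$ with $Y=Y'>0$. We say that $z(h,Y)$ is *$\delta$-close to $z$* if $|h|\le\delta$ and $\|\log Y\|\le\delta$. Put $D_k=\sum_a h_af_{ka}=(h'\otimes I)\mathbf A_k$. Then $\Psi_k^*S_k(x+Th)\Psi_k=I+D_k$, and

$$\|D_k\|\le\gamma_k(z)|h|,\qquad \gamma_k(z(h,Y))=\big\|\big(Y\otimes(I+D_k)^{-1/2}\big)\mathbf A_k(I+D_k)^{-1/2}\big\|,\tag{2}$$

the second relation holding when $I+D_k>0$. In particular, $S_k>0$ on the ellipsoid of $z$ if $\gamma_k(z)\le1$. Relations (2) also give the following.

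**Lemma 1.** *If $\gamma_k(z)\le1$ and $z_1$ is $\delta$-close to $z$ with $\delta\le0.1$, then $|\gamma_k(z_1)-\gamma_k(z)|\le3\delta$.*

*Proof.* We have $e^{-\delta}\gamma_k(z)/(1+\delta)\le\gamma_k(z_1)\le e^\delta\gamma_k(z)/(1-\delta)$. ∎

Fix *margins* $\beta_0=1$ and $\beta_1,\dots,\beta_M\in(0,1]$. The condition $\gamma_k(z(h,Y))\le\beta_k$ is equivalent to the LMI

$$\mathcal M_k(h,Y):=\begin{bmatrix}\beta_k(I+D_k)&\mathbf A_k^*(Y\otimes I)\\ (Y\otimes I)\mathbf A_k&\beta_k\,I\otimes(I+D_k)\end{bmatrix}\ge0.\tag{3}$$

To see this, we need only check that (3) forces $I+D_k>0$. A null vector of $I+D_k$ would be annihilated by $\mathbf A_k$, hence by every $f_{ka}$. It would then be a null vector of $I$, which is absurd.

The barrier we propose is

$$\mathcal E(x)=\min_T\{-\log|\det T|:\ \gamma_k(x,T)\le\beta_k\ \forall k\},\qquad x\in X.$$

It is convex by (3). It tends to infinity at the boundary of $X$, because the ellipsoid lies in $X$. Minimizing $b'x+\mathcal E(x)$ amounts to the *centering problem*

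$$\min\ \varphi_b(x,T):=b'x-\log|\det T|\qquad\text{subj. to}\quad\gamma_k(x,T)\le\beta_k\ \ \forall k.\tag{4}$$

In the variables $(h,Y)$ this problem is convex, is strictly feasible, and has compact sublevel sets. Hence it has a minimizer, and Lagrange multipliers exist.

### 3.2 A Substitute for Self-Concordance

The function $\mathcal E$ is in general not smooth. The next theorem supplies the inequalities that are needed for path-following.

**Theorem 1.** *Problem (4) has a unique minimizer $z_b=(x,T)$. Let $\kappa=\sqrt2/\min_k\beta_k$. There is a norm $q$ on $\mathbf R^d$, with $|h|\le\kappa q(h)$, such that the following hold in the coordinates $z(h,Y)$ based at $z_b$.*

- *(a) $|b'Th|\le\sqrt d\,q(h)$ and $|b'Th|\le d|h|$.*
- *(b) If $x+Th\in X$, then $b'Th\ge-d$ and $|h|\le\kappa^2(b'Th+2d)$.*
- *(c) If $z(h,Y)$ satisfies those constraints of (4) which are active at $z_b$, then $\Delta=\varphi_b(z(h,Y))-\varphi_b(z_b)$ satisfies*

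$$\Delta\ge\frac{q(h)^2}{2(1+\kappa q(h))},\qquad\Delta\ge\operatorname{tr}(Y-I-\log Y).\tag{5}$$

*Proof.* Base the coordinates at any minimizer. The multiplier $Z_k\ge0$ of (3) has its range in the kernel of $\mathcal M_k(0,I)$. A nonzero kernel vector is a multiple of $\mathrm{col}(v,-u)$, where

$$\mathbf A_kv=\beta_ku,\qquad\mathbf A_k^*u=\beta_kv,\qquad|u|=|v|=1.$$

Such a vector exists only if $\|\mathbf A_k\|=\beta_k$, that is, if the constraint is active. Decompose each $Z_k$ into terms $\frac{w}{2\beta_k}\mathrm{col}(v,-u)\,\mathrm{col}(v,-u)^*$ with $w>0$. Sums below run over all these terms. For a real function $\phi$, put

$$\langle\phi(D)\rangle=\tfrac12\sum w\,\big[v^*\phi(D_k)v+u^*(I\otimes\phi(D_k))u\big].$$

For fixed $h$, this is the integral of $\phi$ against a positive measure on the eigenvalues of the $D_k$. By (2), those eigenvalues lie in $[-|h|,|h|]$. We have

$$\sum_k\operatorname{tr}Z_k\mathcal M_k(h,Y)=\langle I+D\rangle-\sum w\,u^*(Y\otimes I)u .\tag{6}$$

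Stationarity of the Lagrangian at $(0,I)$ therefore reads

$$b'Th=\langle D\rangle\quad\forall h,\qquad\operatorname{tr}G=\sum w\,u^*(G\otimes I)u\quad\forall G=G'.\tag{7}$$

Taking $G=I$ shows that the measure has mass $\sum w=d$. Taking $G=hh'$ gives $|h|^2=\sum w|D_kv|^2/\beta_k^2$. Hence $q(h):=\langle D^2\rangle^{1/2}$ is a norm and $|h|\le\kappa q(h)$. Statement (a) follows from (7) and the Cauchy–Schwarz inequality.

In (b) we have $D_k>-I$, so $\langle D\rangle\ge-d$ and $\langle|D|\rangle\le\langle D\rangle+2d$. It remains to note that $|h|^2\le\kappa^2\langle D^2\rangle\le\kappa^2|h|\langle|D|\rangle$.

For (c), fix one term $(k,u,v)$ and set

$$K_1=\log Y\otimes I-\tfrac12I\otimes\log(I+D_k),\qquad K_2=-\tfrac12\log(I+D_k).$$

Let $\Gamma(s)=\|e^{sK_1}\mathbf A_ke^{sK_2}\|$. Since $K_1$ and $K_2$ are Hermitian, $\Gamma(s)$ depends only on $\operatorname{Re}s$. By Hadamard's three lines theorem, $\log\Gamma$ is convex on the real axis. Moreover, $\Gamma(0)=\beta_k$ and

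$$\Gamma(s)\ge\operatorname{Re}\,u^*e^{sK_1}\mathbf A_ke^{sK_2}v=\beta_k\big(1+s(u^*K_1u+v^*K_2v)\big)+O(s^2).$$

Convexity gives $\log\Gamma(1)\ge\log\beta_k+u^*K_1u+v^*K_2v$. On the other hand, $\Gamma(1)=\gamma_k(z(h,Y))\le\beta_k$ by (2). Thus $u^*K_1u+v^*K_2v\le0$.

Sum these inequalities with the weights $w$, and use (7) with $G=\log Y$. We obtain $\log\det Y\le\langle\log(I+D)\rangle$, and hence

$$\Delta=\langle D\rangle-\log\det Y\ge\langle D-\log(I+D)\rangle.$$

Since $s-\log(1+s)\ge s^2/(2+2|s|)$ for $s>-1$, the first inequality in (5) follows.

Finally, the left side of (6) is nonnegative. By (7), this says $b'Th\ge\operatorname{tr}(Y-I)$, which gives the second inequality in (5). Uniqueness follows from (5). ∎

**Corollary 1.** *Let $\beta_k\ge1/e$ for all $k$, and let $0<\eta\le0.01$.*

- *(a) A pair which satisfies the constraints active at $z_b$, and has $\Delta\le3\eta^2$, is $11\eta$-close to $z_b$.*
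- *(b) The center $z_{b_1}$ is $11\eta$-close to $z_b$ if*

$$b_1=(1+\sigma)b\ \text{ with }|\sigma|\le\eta/\sqrt d,\qquad\text{or}\qquad|b_1-b|\le\eta/(4\operatorname{diam}X_0).\tag{8}$$

*Proof.* Here $\kappa\le4$. In (a), the first inequality in (5) gives $q^2\le6\eta^2(1+4q)$, so $q\le2.6\eta$ and $|h|\le11\eta$. The second gives $e^y-1-y\le3\eta^2$ for each eigenvalue $y$ of $\log Y$, so $|y|\le3\eta$.

In (b), either condition implies $|(b_1-b)'Th|\le\eta q(h)$. This follows from Theorem 1(a) in the first case, and from $\|T\|\le\operatorname{diam}X_0$ in the second. Write $z_{b_1}=z(h,Y)$. Since $\varphi_{b_1}(z_{b_1})\le\varphi_{b_1}(z_b)$, we have $\Delta\le\eta q(h)$. Then (5) gives $q\le2\eta(1+4q)$. Hence $q\le3\eta$ and $\Delta\le3\eta^2$, and (a) applies. ∎

## 4 Random Margins

With equal margins, all $M$ constraints could be nearly active at once. We avoid this by choosing

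$$\beta_k=e^{-\xi_k/p},\qquad p=\log(100M),$$

where $\xi_1,\dots,\xi_M$ are independent exponential random variables of mean one. They are drawn once and kept throughout. With probability at least $0.99$, all $\xi_k\le p$, so that all $\beta_k\ge1/e$. Let

$$\mathcal N(b)=\{k\ge1:\ \gamma_k(z_b)\ge e^{-1/p}\beta_k\}$$

be the set of *nearly active* constraints.

**Proposition 1.** *For every fixed $b$, the expected size of $\mathcal N(b)$ is at most $e\,d(d+3)/2$.*

*Proof.* Let $z^k$ be the minimizer of (4) with constraint $k$ removed. It does not depend on $\xi_k$. Call $k$ *essential* if $\gamma_k(z^k)>\beta_k$. By uniqueness, $\varphi_b(z^k)<\varphi_b(z_b)$ if $k$ is essential, and $z^k=z_b$ otherwise.

Problem (4) is convex in $\nu=d(d+3)/2$ real variables. Suppose that $\nu+1$ constraints were essential. Consider their feasible sets, together with the convex set on which all other constraints hold and $\varphi_b<\varphi_b(z_b)$. Any $\nu+1$ of these $\nu+2$ sets have a common point, namely $z_b$ or some $z^k$. By Helly's theorem they all do, which contradicts optimality. So at most $\nu$ constraints are essential.

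Put $\vartheta=-p\log\gamma_k(z^k)\in[-\infty,\infty]$. Then $k$ is essential exactly when $\xi_k>\vartheta$. Whether $k$ is essential or not, $k\in\mathcal N(b)$ implies $\xi_k\ge\vartheta-1$. Conditionally on the other variables,

$$\Pr(\xi_k\ge\vartheta-1)\le e\Pr(\xi_k>\vartheta).$$

Take expectations and sum over $k$. ∎

In our application $M$ is exponentially large, so the margins must be generated on demand. We use the top-down construction of [13].

**Lemma 2.** *Let $M$ be a power of two. The $\xi_k$ can be generated so that, given a run of consecutive indices and a threshold, the $s$ indices of the run with $\xi_k$ at or above the threshold are listed in $O((1+s)\log M)$ operations.*

*Proof.* Use a binary tree over the indices. Each visited node stores the maximum of the $\xi_k$ in its range, and the position of that maximum. Given these, the other variables in the range are independent exponentials conditioned to lie below the maximum.

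When a node is expanded, one child inherits its data. The other child receives a uniform position and a maximum drawn from the conditional law, by inversion of an explicit distribution function. The root is drawn in the same way, without conditioning.

A query expands only those nodes which meet the run and whose maximum reaches the threshold. On each level, all but two of them contain an index to be listed. ∎

## 5 Path-following Algorithm for IQC Optimization Problems

### 5.1 The Algorithm for General Blocks

Put $\eta=1/(1000p)$. The algorithm keeps a pair $\tilde z$, and the coordinates $z(h,Y)$ are based at $\tilde z$.

**Given:** vectors $b_0,\dots,b_K$, fixed independently of the margins, such that consecutive ones satisfy (8); and a pair $\tilde z$ which is $12\eta$-close to $z_{b_0}$.

**Repeat** for $\ell=1,\dots,K$:

1. *Sweep.* Find numbers $\tilde\gamma_k$ with $|\tilde\gamma_k-\gamma_k(\tilde z)|\le\eta$ for $k\ge1$.
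2. *Selection.* Set $J=\{0\}\cup\{k\ge1:\tilde\gamma_k\ge\beta_k-70\eta\}$.
3. *Centering.* Let $\psi(h,Y)$ be the least $\psi\ge0$ such that $\mathcal M_k(h,Y)\ge-\psi I$ for all $k\in J$. Minimize, to accuracy $\eta^2$, the convex function
$$\varphi_{b_\ell}(z(h,Y))+5d\,\psi(h,Y),\qquad|h|\le\tfrac18,\quad\|Y-I\|\le\tfrac18.\tag{9}$$
4. Replace $\tilde z$ by the pair obtained.

**End.**

**Theorem 2.** *If all $\xi_k\le p$, then after iteration $\ell$ the pair $\tilde z$ is $12\eta$-close to $z_{b_\ell}$, and $J\subset\{0\}\cup\mathcal N(b_\ell)$. Consequently, with probability at least $0.98$ the algorithm tracks all the centers and the average size of $J$ is $O(d^2)$.*

*Proof.* We use induction on $\ell$. Both $\tilde z$ and, by Corollary 1(b), $z_{b_\ell}$ are close to $z_{b_{\ell-1}}$, with constants $12\eta$ and $11\eta$. Lemma 1 gives $\gamma_k(\tilde z)\le1.1$ and

$$|\tilde\gamma_k-\gamma_k(z_{b_\ell})|\le\eta+36\eta+33\eta=70\eta .$$

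Thus $J$ contains every constraint active at $z_{b_\ell}$. Conversely, every nonzero $k\in J$ satisfies

$$\gamma_k(z_{b_\ell})\ge\beta_k-140\eta\ge(1-140e\eta)\beta_k\ge e^{-1/p}\beta_k ,$$

and so belongs to $\mathcal N(b_\ell)$.

The center $z_{b_\ell}$ is $24\eta$-close to $\tilde z$. It therefore lies in the region (9), and $\psi=0$ there. Hence the computed pair $(x,T)$ satisfies

$$\varphi_{b_\ell}(x,T)+5d\psi\le\varphi_{b_\ell}(z_{b_\ell})+\eta^2 .$$

In the region (9) we have $I\le\frac43(I+D_k)$. By (3), $\gamma_k(x,T)\le\beta_k+\frac43\psi\le(1+4\psi)\beta_k$ for $k\in J$. So $\hat z=(x,T/(1+4\psi))$ satisfies all constraints in $J$, and

$$\varphi_{b_\ell}(\hat z)+d\psi\le\varphi_{b_\ell}(z_{b_\ell})+\eta^2 .$$

Theorem 1(c) now gives $\psi\le\eta^2$. By Corollary 1(a), $\hat z$ is $11\eta$-close to $z_{b_\ell}$. Therefore $(x,T)$ is $12\eta$-close to $z_{b_\ell}$.

The last statement follows from Proposition 1 and Markov's inequality applied to $\sum_\ell|\mathcal N(b_\ell)|$. ∎

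Thus doubling the path parameter takes $O(\sqrt d\,\log(2M))$ sweeps, whatever the sizes of the blocks. Each sweep is followed by a problem with $O(d^2)$ blocks on average. For comparison, Clarkson's constraint generation method [4] needs $O(d\log M)$ rounds, although it finds an exact optimum.

### 5.2 Application to Problem (1)

Let $d=n+1$ and $x=(\lambda,\tau)$. The scalar $\tau$ serves only to start the path. Let $S_0$ be the diagonal block which expresses

$$-\tau<\lambda_i<\tau\quad(i=1,\dots,n),\qquad\tau<2^{L+1}.$$

Then $\operatorname{diam}X_0\le2^{L+2}\sqrt d$. Let $M=2^{CL}$, where the absolute integer constant $C$ is fixed in Lemma 3. The other blocks are

$$S_k(x)=\mathbf H(\omega_k,\lambda),\qquad\omega_k=\tan\Big(\pi\frac{k-1/2}{M}-\frac\pi2\Big),\qquad k=1,\dots,M.$$

The algorithm never enumerates this grid. The vectors $b_\ell$ are chosen in two stages.

- In the first stage, $b=te_d$. We start at $t_0=3d^24^L$ and multiply $t$ repeatedly by $1-\eta/\sqrt d$, until $t\le\eta/(2^{L+4}\sqrt d\,(1+|c|))$.
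- In the second stage, $b=t\,(c,0)$. We start at the last value of $t$ and multiply it repeatedly by $1+\eta/\sqrt d$, until $t\ge2^{L+1}d$.

Consecutive vectors satisfy (8). Since $1/\eta=O(L)$, the number of iterations is $K=O(\sqrt n\,L^2)$.

The starting center is explicit. With block $0$ alone, uniqueness and symmetry force $\lambda=0$ and $T=\mathrm{diag}(\alpha I_n,\zeta)$. We then minimize $t_0\tau-n\log\alpha-\log\zeta$ subject to $\alpha^2+\zeta^2\le\tau^2$. This gives

$$\tau=d/t_0,\qquad\alpha=\tau\sqrt{n/d},\qquad\zeta=\tau/\sqrt d ,$$

and the constraint coming from $\tau<2^{L+1}$ is slack. By (A1) and (A3), this pair has $\gamma_k\le\alpha\sqrt n\,4^L<1/e$ for $k\ge1$. Hence it equals $z_{b_0}$ whenever all $\xi_k\le p$.

The next three lemmas are proved in the Appendix. In each of them we assume that all $\xi_k\le p$, and that $\tilde z=((\tilde\lambda,\tilde\tau),\tilde T)$ is $12\eta$-close to one of the centers $z_{b_\ell}$. We write $\gamma(\omega,\tilde z)$ for the quantity $\gamma$ associated with the block $\mathbf H(\omega,\cdot)$.

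**Lemma 3.** *If $C$ is large enough, then $\tilde\lambda\in\Omega$, and $\gamma(\omega,\tilde z)\le2$ for all $\omega$.*

**Lemma 4.** *A sweep can be carried out with one Riccati equation, $L^{O(1)}$ further dense operations, and $\tilde O(nN^2+n^2)$ further arithmetic operations. The estimates $\tilde\gamma_k$ are constant on each of $O(NL)$ runs of consecutive indices.*

**Lemma 5.** *After the sweep, centering can be carried out without dense operations, using*

$$\tilde O\big(|J|\min\{n^6N^2,\ nrN^2+n^6r^2\}+n^7\big)$$

*arithmetic operations.*

The procedures in Lemmas 4 and 5 are randomized. For any fixed $C_1$, their failure probabilities can be made smaller than $2^{-C_1L}$ within the stated bounds.

**Theorem 3.** *Assume (A1)–(A3) and the exact arithmetic model of Section 2. With probability at least $0.9$, the algorithm returns $\tilde\lambda\in\Omega$ such that*

$$c'\tilde\lambda\le\inf_\Omega c'\lambda+2^{-L},$$

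*after solving $O(\sqrt n\,L^2)$ Riccati equations and performing $\tilde O(\sqrt n)$ dense operations in all. The remaining work is*

$$\tilde O\big(\min\{n^9N^2,\ n^{7/2}rN^2+n^9r^2\}\big)$$

*arithmetic operations. In particular, the total cost is $\tilde O(\sqrt n\,N^3)$ if $N\ge n^9$, or if $r$ is bounded and $N\ge n^3$.*

*Proof.* Choose $C_1$ so that the probability of a failure in any sweep or centering step is at most $0.01$. With probability at least $0.97$, the conclusions of Theorem 2 then hold throughout, and $\sum_\ell|J|=O(Kn^2)$.

On a run with estimate $\tilde\gamma$, the selection condition is $\xi_k\ge-p\log(\tilde\gamma+70\eta)$. By Lemma 2, selection costs $\tilde O(N+|J|)$ operations. The operation counts now follow from Lemmas 4 and 5.

The final point is feasible by Lemma 3. Let $x=(\lambda_*,\tau_*)$ be the final exact center, for $b=t(c,0)$. For every $\lambda\in\Omega$, the point $(\lambda,\frac32 2^L)$ lies in $X$. Hence Theorem 1(b) gives $c'\lambda_*\le\inf_\Omega c'\lambda+d/t$. Theorem 1(a) gives $|c'(\tilde\lambda-\lambda_*)|\le12\eta d/t$. The sum of the two errors is at most $2d/t\le2^{-L}$. ∎

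## 6 Comparison with the Conventional Methods

The table compares methods which avoid the KYP matrix variable, for general data.

| Method | Iterations | Dense operations per iteration |
|---|---|---|
| Barriers of [7] | no bound given | $O(n^2)$ |
| Cutting planes [6, 8] | $O(nL)$ | $O(1)$ |
| Theorem 3 | $O(\sqrt n\,L^2)$ | $L^{O(1)}$ |

The gain over cutting planes does not contradict the lower bound of [16], because a sweep reveals much more than one separating hyperplane. It reveals every frequency which can become active in the next step.

The usual preprocessing does not give the same gain. Putting all the $\mathbf H_i$ in the form of a stable transfer matrix plus its adjoint takes one Lyapunov equation for each $i$. Our algorithm never does this. It applies dense operations only to $\tilde O(\sqrt n)$ combinations of the $\Sigma_i$.

The improvement is asymptotic. It concerns systems with many more states than decision variables, which is the situation that motivated [7]. The powers of $n$ and $L$ in the remaining work are large, and we have not tried to reduce them. When $r$ is small and the $\Sigma_i$ have low rank, preprocessing is cheaper and may be preferable. We have made no numerical experiments, and we do not analyze rounding errors.

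## 7 Summary

We have given a randomized interior path-following algorithm which solves a bounded IQC optimization problem, from a strictly feasible point and in exact arithmetic, with $\tilde O(\sqrt n)$ dense matrix operations. Cutting plane methods need about $n$. Smoothness of the barrier is replaced by the growth inequalities of Theorem 1 and by random margins, which confine each centering problem to $O(n^2)$ frequencies on average. We do not know whether the exponent $1/2$ can be lowered.

## Appendix: Proofs of Lemmas 3 to 5

We use the following published results.

**(R1) Spectral factorization** [23, Ch. 13]. Let $\lambda\in\Omega$, and write $\Sigma_0+\sum\lambda_i\Sigma_i=\begin{bmatrix}Q&F\\F'&R\end{bmatrix}$. The equation

$$PA+A'P+Q-(PB+F)R^{-1}(PB+F)'=0$$

has a symmetric solution for which $A_H=A+BC_H$ is Hurwitz, where $C_H=-R^{-1}(PB+F)'$. The matrix $\Psi(\omega)=(I+C_H(j\omega I-A_H)^{-1}B)R^{-1/2}$ satisfies $\Psi^*\mathbf H\Psi=I$.

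**(R2) Bernstein's inequality for rational functions** [2]. Let $s_1,\dots,s_m$ have negative real parts. Let $f(\omega)$ be a real polynomial of degree at most $2m$ divided by $\prod_i|j\omega-s_i|^2$. Then $|df/d\omega|\le(d\theta/d\omega)\sup_{\mathbf R}|f|$, where

$$\theta(\omega)=\sum_i2\arctan\frac{\omega-\operatorname{Im}s_i}{|\operatorname{Re}s_i|}.$$

**(R3) Matrix concentration** [21]. For Hermitian $r\times r$ matrices $f_a$ and independent random signs $g_a$,

$$\Pr\Big(\Big\|\sum g_af_a\Big\|\ge s\Big)\le2r\exp\Big(-\frac{s^2}{2\|\sum f_a^2\|}\Big).$$

The average of $\mu$ independent, centered, Hermitian $r\times r$ matrices of norm at most $\rho$ has norm at least $\delta$ with probability at most $2r\exp(-\mu\delta^2/(8\rho^2))$.

**(R4) Power method** [10]. Let $G\ge0$ have order $s$. From a random start, $O(\delta^{-1}\log(s/(\delta\varepsilon)))$ products with $G$ give a unit vector $y$ such that $y^*Gy\ge(1-\delta)\|G\|$, with probability at least $1-\varepsilon$.

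### Proof of Lemma 3

Let $z_b=(x,T)$ be the center to which $\tilde z=(\tilde x,\tilde T)$ is close. All constants in the bounds $2^{O(L)}$ below are independent of $C$. In particular, $|b|\le2^{O(L)}$.

Apply Theorem 1(b) to the point $x+Th=(0,2^L)\in X$. It gives $|h|\le2^{O(L)}$. By (2), $\mathbf H_0(\omega_k)\le(1+|h|)S_k(x)$. Hence, by (A1),

$$S_k(\tilde x)\ge\tfrac12S_k(x)\ge2^{-O(L)}I\qquad(k\ge1).$$

Also $|\tilde x|,\|\tilde T\|\le2^{O(L)}$.

Given $\omega$, choose $\omega_k$ with $|\arctan\omega-\arctan\omega_k|\le\pi/M$. By (A3), replacing $\omega_k$ by $\omega$ changes $S_k(\tilde x)$ and $\mathrm{col}(S_k[\tilde Te_1],\dots,S_k[\tilde Te_d])$ by at most $2^{O(L)}/M$ in norm. For large $C$ we therefore have $\mathbf H(\omega,\tilde\lambda)\ge0.9\,S_k(\tilde x)>0$, and

$$\gamma(\omega,\tilde z)\le(\gamma_k(\tilde z)+0.1)/0.9\le2 .\qquad∎$$

### Proof of Lemma 4

Solve the Riccati equation (R1) at $\tilde\lambda$, and compute a Schur form of $A_H$. Let $\Sigma[h]=\sum_{i=1}^nh_i\Sigma_i$. Direct multiplication gives

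$$U(\omega):=V(\omega)\Psi(\omega)=\begin{bmatrix}(j\omega I-A_H)^{-1}B\\I+C_H(j\omega I-A_H)^{-1}B\end{bmatrix}R^{-1/2}.$$

Put $f_a(\omega)=U^*\Sigma[\tilde Te_a]U$ and $\mathbf A(\omega)=\mathrm{col}(f_1,\dots,f_d)$. Then $\gamma(\omega,\tilde z)=\|\mathbf A(\omega)\|\le2$.

*Reduction to $O(NL)$ frequencies.* For unit vectors $u$ and $v$, the function $\operatorname{Re}u^*\mathbf A(\omega)v$ has the form required in (R2), with the eigenvalues of $A_H$ as the $s_i$. Hence

$$\|\mathbf A(\omega)-\mathbf A(\omega')\|\le2|\theta(\omega)-\theta(\omega')|.$$

Group the indices $k$ by the value of $\lfloor4\theta(\omega_k)/\eta\rfloor$. Since $\theta$ increases by $2\pi m$ in total, this gives $O(NL)$ runs. Their endpoints are found by bisection in $\tilde O(N^2)$ operations. On each run, $\gamma$ varies by at most $\eta/2$. It therefore suffices to estimate $\gamma^2=\|\sum_af_a^2\|$ within $\eta^2/4$ at one test frequency in each run.

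*Reduction to $L^{O(1)}$ directions.* Draw independent sign vectors $g^1,\dots,g^\mu\in\{\pm1\}^d$. Use the same vectors at all test frequencies, and put

$$G(\omega)=\frac1\mu\sum_{i=1}^\mu\big(U^*\Sigma[\tilde Tg^i]U\big)^2.$$

Each summand has mean $\sum_af_a^2$ and norm at most $4d$. By the first part of (R3), its norm exceeds $\rho=C_2L$ with probability at most $2re^{-\rho/8}$. Replacing the summand by zero on this event changes its mean by at most $8dre^{-\rho/8}$.

Take the constant $C_2$ large, and apply the second part of (R3) to the truncated summands after centering. With $\mu=L^{O(1)}$, we obtain $\|G-\sum_af_a^2\|\le\eta^2/8$ at all test frequencies, with the required probability. By (R4), $L^{O(1)}$ products with $G(\omega)$ then determine $\|G(\omega)\|$ within $\eta^2/8$.

*Simultaneous products.* Forming the matrices $\Sigma[\tilde Tg^i]$ costs $\tilde O(nN^2+n^2)$ operations. Now take up to $N$ test frequencies $\omega^{(l)}$, with one vector $y_l$ for each. The vectors $(j\omega^{(l)}I-A_H)^{-1}BR^{-1/2}y_l$ are the columns of the solution $W$ of the Sylvester equation

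$$W\,\mathrm{diag}(j\omega^{(l)})-A_HW=BR^{-1/2}\,[\,y_1\ y_2\ \cdots\,].$$

Thus all the products $U(\omega^{(l)})y_l$ together cost $O(1)$ dense operations. The same is true for products with $U^*$ and with $\Sigma[\tilde Tg^i]$. There are $O(L)$ such batches of frequencies, so the sweep takes $L^{O(1)}$ dense operations. ∎

### Proof of Lemma 5

We apply the projected subgradient method to (9), with the Frobenius norm on $Y$. The region has diameter $O(\sqrt d)$, and projecting onto it costs $O(d^3)$. On this region $\|\mathcal M_k\|\le4$.

Let $\delta=\eta^2/(10d)$. Apply (R4) to $4I-\mathcal M_k(h,Y)$ for each $k\in J$. With $\tilde O(d)$ products per block, it gives an index $k$ and a unit vector $y$ such that $\max\{0,-y^*\mathcal M_ky\}\ge\psi-\delta$ at the current point.

For fixed $k$ and $y$, both $0$ and $-y^*\mathcal M_k(h,Y)y$ are affine minorants of $\psi$, and they have gradients of norm $O(1)$. Taking the larger one at the current point yields an $(\eta^2/2)$-subgradient of (9). Its norm is $O(d)$, where the linear term is bounded by Theorem 1(a). The standard estimate for the subgradient method shows that the average of $O(d^3/\eta^4)=\tilde O(d^3)$ iterates is accurate to $\eta^2$.

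It remains to count the cost of a product with $\mathcal M_k$ for $k\ge1$. It consists of $O(d)$ products with the $f_{ka}$ or with $D_k$, and $O(d^2r)$ further operations. There are two ways to carry these out.

- Form the $d$ matrices $\Sigma[\tilde Te_a]$ once. Using the Schur form of $A_H$, each product with $f_{ka}$ then costs $O(N^2)$. The same holds for $D_k$, after $\Sigma[\tilde Th]$ has been formed for the current $h$.
- Form all the $f_{ka}$ explicitly, at a cost of $O(nrN^2+d^2r^2)$ per frequency. Each product then costs $O(r^2)$.

A product with $\mathcal M_k$ therefore costs $O(d^2N^2)$ in the first case and $O(d^2r^2)$ in the second. For the diagonal block $S_0$ it costs $O(d^3)$. Computing the subgradient from $y$ stays within the same bounds. There are $\tilde O(d^4)$ products per block, which gives the stated count. ∎
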